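# Compressor Control in Gas Trees with Random Loads and a Reference Pressure: Matching Bounds for Minimizing the Risk

Claude

*Autonomous unpublished manuscript*

We consider the stationary model of Gugat and Schuster for a tree-shaped gas network with one influx node, compressors and Gaussian loads. The compressor ratios are fixed before the loads are known, and the risk of a setting is the probability that the loads are infeasible. Let $R^*$ be the infimum of the risk and $d$ the largest number of compressors in series. If the pressure is prescribed at a node that the gas reaches without passing a compressor, a randomized polynomial-time algorithm attains a risk of at most $2^dR^*+\varepsilon$. For every $d\ge2$, the factor $2^d$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If that node must be the influx node itself, we obtain the lower bound $2^{d-1}$ for $d\ge3$. If no pressure is prescribed, the Unique Games Conjecture implies that it is NP-hard to tell $R^*\le\varepsilon$ from $R^*\ge1-\varepsilon$, already for $d=1$. The hard instances have strongly correlated loads and small pressure margins.

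## 1. Introduction

The operator of a gas network often has to set the compressors before the demand is known. The setting should then be feasible with high probability. In this paper we determine how well such a setting can be chosen in polynomial time on a tree with a reference pressure.

In [1], Gugat and Schuster add compressors to the passive model of [2]. They describe the feasible loads by explicit inequalities and compute their probability with the spheric-radial decomposition. For constant loads they give conditions for the existence of an optimal control, and they name optimal control with probabilistic constraints as a next step. Conditions for convexity and starshapedness of the set of feasible loads can be found in [3]. In [4], compression on trees with constant loads is optimized by geometric programming.

Linear programs with probabilistic constraints are NP-hard for finite distributions [5], and for Gaussian coefficients with a probability level below $1/2$ [6, Proposition 12]. These results concern general constraint matrices. To our knowledge, no approximation threshold was known for the control problem in the model of [1].

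In Section 2 we recall this model and state the hardness results that we use.

In Section 3 we assume that one pressure is prescribed at a node with no compressor upstream. With at most $d$ compressors in series, any conflict between load vectors is then caused by at most $2^d$ of them. This gives an algorithm that minimizes the risk up to the factor $2^d$ and an arbitrarily small additive error.

Section 4 contains the main construction. From any weighted hypergraph with hyperedges of size $2^d$, we build a gas tree with $d$ compressors in series. Its best probability of feasibility is, up to $\varepsilon$, the largest weight of an independent set.

In Section 5 we conclude that the factor $2^d$ is optimal for $d\ge2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that it is NP-hard to decide whether any control meets a probabilistic constraint, for every fixed level in $(0,1)$. Without a prescribed pressure, the Unique Games Conjecture excludes every constant factor even for $d=1$.

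In the last section we discuss what the construction leaves open.

## 2. Mathematical Modeling

### 2.1. The Network

Let $G=(\mathcal V^+,\mathcal E)$ be a tree with root $0$ and $n$ further nodes. The root is the only influx node. Every edge $e$ points away from the root, from its foot $f(e)$ to its head $h(e)$. The edges are divided into flux edges $\mathcal E_F$ and $m\ge1$ compressor edges $\mathcal E_C$.

For a load vector $b\in\mathbb R^n$, the flow $q_e$ is the sum of the loads at $h(e)$ and at all nodes behind it. We work with the squared pressures $\pi_v=p_v^2$ and simply call them pressures. For $b\ge0$ the equations of [1] read

$$\pi_{h(e)}=\pi_{f(e)}-\phi_eq_e^2\quad(e\in\mathcal E_F),\qquad \pi_{h(e)}=u_e\,\pi_{f(e)}\quad(e\in\mathcal E_C),\tag{1}$$

with constants $\phi_e>0$ and controls $u_e\ge1$. Bounds $0<\pi_v^{\min}\le\pi_v^{\max}$ are given at all nodes. Let $M(u)$ be the set of all $b\ge0$ for which (1) has a solution within the bounds.

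**Definition 1.**

- (i) The *level* of a compressor edge $e$ is the number of compressor edges on the path from the root to $h(e)$. The largest level is the *depth* $d$ of the network.
- (ii) The network is *anchored* at a node $v^*$ if $\pi_{v^*}^{\min}=\pi_{v^*}^{\max}$ and the path from the root to $v^*$ contains no compressor edge.

A prescribed influx pressure is the special case $v^*=0$.

### 2.2. Random Loads and the Risk of a Control

Let $b=\mu+Lz$, where $z$ is a standard Gaussian vector in $\mathbb R^r$. An instance consists of the tree and the rational data $\phi,\pi^{\min},\pi^{\max},\mu,L$. We define

$$R(u):=\mathbb P(b\notin M(u)),\qquad R^*:=\inf_{u\ge1}R(u).$$

The probabilistic version of the control problem (76) in [1] is

$$\min_{u\ge1}\|u\|_2\quad\text{subject to}\quad R(u)\le1-\alpha.\tag{2}$$

Our results concern the constraint alone, so they do not depend on the objective function.

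We need known results on two combinatorial problems. In both, the weights are nonnegative rationals with sum $1$.

- A set of vertices of a hypergraph $H$ is *independent* if it contains no hyperedge. We write $\mathrm{IS}(H)$ for the largest weight of such a set.
- For a system of weighted equations of the form $x_k-x_l=c$ with $c\in\mathbb Z$, we write $\mathrm{OPT}$ for the largest weight of equations that an integer vector satisfies.

We abbreviate the Unique Games Conjecture by UGC.

**Theorem 2** (known hardness results). *Fix a sufficiently small $\varepsilon>0$.*

*(a) For fixed $k\ge4$ it is NP-hard to distinguish weighted $k$-uniform hypergraphs with $\mathrm{IS}(H)\ge1-1/k-\varepsilon$ from those with $\mathrm{IS}(H)\le\varepsilon$ [7, Theorem 4.1]. Under the UGC this holds for all $k\ge2$ [8].*

*(b) Under the UGC it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$, even if all $|c|$ are bounded by a constant depending on $\varepsilon$ [9].*

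The preprint [7] sharpens [10], where (a) is proved for $k\ge3$ with $1/(k-1)$ in place of $1/k$. A proof of the UGC has been announced in [11]. We do not rely on it, and we mark each statement that needs the conjecture.

## 3. Linear Characterization of the Feasible Controls

For a node $v$ let $w_v\in(0,1]$ be the reciprocal of the product of the controls on the path from the root to $v$. Let $\mathcal E_F(v)$ be the set of flux edges on this path.

**Lemma 3.** *The equations (1) are equivalent to*

$$w_v\pi_v=\pi_0-\sum_{e\in\mathcal E_F(v)}w_{f(e)}\phi_eq_e^2\qquad(v\in\mathcal V^+).\tag{3}$$

*Proof.* On a compressor edge, (1) says that $w\pi$ does not change. On a flux edge $w$ does not change, and (1) says that $w\pi$ drops by $w_{f(e)}\phi_eq_e^2$. Summing along the path gives (3), and taking differences gives (1) back. $\square$

This identity also underlies formula (48) of [1]. We use the fact that it is linear in $w$. Our variables are the $m$ values of $w$ at the heads of the compressor edges. Every other $w_v$ equals one of these or equals $1$.

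If $M(u)\ne\emptyset$, then all $u_e$ are at most $\bar u:=\max_v\pi_v^{\max}/\min_v\pi_v^{\min}$. Hence

$$w_{f(e)}/\bar u\le w_{h(e)}\le w_{f(e)}\qquad(e\in\mathcal E_C).\tag{4}$$

Conversely, every solution of (4) defines a control by $u_e=w_{f(e)}/w_{h(e)}$. By Lemma 3, $b\in M(u)$ holds if and only if, for some $\pi_0$,

$$b\ge0,\qquad w_v\pi_v^{\min}\le\pi_0-\sum_{e\in\mathcal E_F(v)}w_{f(e)}\phi_eq_e^2\le w_v\pi_v^{\max}\quad(v\in\mathcal V^+).\tag{5}$$

For constant loads, the existence of a feasible control is therefore decided by a linear program in $(\pi_0,w)$.

In an anchored network we must have $\pi_0=\pi_{v^*}^{\min}+\sum_{e\in\mathcal E_F(v^*)}\phi_eq_e^2$. We insert this value into (5) and call the resulting linear system in $w$ the *system of $b$*. The conditions $b\ge0$ count as inequalities without variables.

Each inequality of this system, and of (4), has the *path property*: its variables belong to compressors on a single path from the root. The following consequence is elementary and may be folklore.

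**Lemma 4.** *A finite unsolvable system of linear inequalities with the path property has an unsolvable subsystem of at most $\min\{2^d,m+1\}$ inequalities.*

*Proof.* The bound $m+1$ is Helly's theorem. For the other bound we apply Fourier–Motzkin elimination (see [12]) to the levels $d,d-1,\dots,1$.

Suppose that only variables of level at most $i$ remain. Each inequality contains at most one variable of level $i$. If two inequalities contain the same one, all their other variables lie on the path to that compressor. The combination that cancels it therefore has the path property and contains no variable of level $i$.

So each inequality after this round is a nonnegative combination of at most two inequalities before it. After $d$ rounds the system is still unsolvable and has no variables. It contains a false inequality, which is a nonnegative combination of at most $2^d$ original ones. $\square$

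The next algorithm combines sampling and discarding (see [13, 14]) with the classical greedy method for vertex cover in hypergraphs (see [10]).

**Algorithm 5.** Let an anchored instance be given.

1. Draw $N$ independent samples of the load vector.
2. While (4) and the systems of the remaining samples have no common solution, compute an inclusion-minimal unsolvable subsystem. Discard all samples that contribute an inequality to it.
3. Solve (4) together with the remaining systems and return the corresponding control $\hat u$.

**Theorem 6.** *Let $\varepsilon,\beta\in(0,1)$. For anchored instances of depth $d$, Algorithm 5 can be implemented such that, with probability at least $1-\beta$,*

$$R(\hat u)\le2^dR^*+\varepsilon.$$

*The running time is bounded by a polynomial in the input length, $1/\varepsilon$ and $\log(1/\beta)$ that does not depend on $d$.*

*Proof.* Set $k:=\min\{2^d,m+1\}$ and $\varepsilon':=\varepsilon/(m+2)$. Let $R_N(u)$ be the fraction of samples outside $M(u)$.

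The groups discarded in step 2 are disjoint, and by Lemma 4 each has at most $k$ members. Every solution of (4) violates the system of at least one member of each group. Hence

$$R_N(\hat u)\le kR_N(u)\quad\text{for all }u\ge1.\tag{6}$$

For controls that violate (4) this is trivial, since then $R_N(u)=1$.

To get rational samples, we replace each coordinate of $z$ by a variable that is uniform on a polynomially long list of approximate quantiles. We choose the list so that the distribution functions differ by at most $\kappa:=\varepsilon'/(40nr)$.

The set $M(u)$ is described by $n$ linear and $2(n+1)$ quadratic inequalities, so it meets every line in at most $10n$ intervals. Replacing one coordinate, with the others fixed, therefore changes the risk by at most $20n\kappa$. Replacing all coordinates changes it by at most $\varepsilon'/2$, uniformly in $u$.

Which of $2N$ given load vectors lie in $M(u)$ is determined by the signs of $4(n+1)N$ affine functions of $w\in\mathbb R^m$. There are at most $(8(n+1)N+1)^m$ such sign patterns. By the Vapnik–Chervonenkis inequality [15], for $N>8/\varepsilon'^2$,

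$$\mathbb P\Big(\sup_u|R_N(u)-R(u)|>\varepsilon'\Big)\le4\,(8(n+1)N+1)^m\,e^{-N\varepsilon'^2/32}.$$

A polynomial $N$ makes this at most $\beta$. Outside this event, (6) gives $R(\hat u)\le kR^*+(k+1)\varepsilon'\le2^dR^*+\varepsilon$.

Finally, step 2 has at most $N$ rounds. A minimal unsolvable subsystem is found by trying to delete the inequalities one at a time, with one linear program for each. $\square$

## 4. Construction of Hard Networks

In our networks almost all randomness comes from one scalar $t$. We cut its range into intervals, one for each vertex or equation of the combinatorial problem. Side branches then impose pressure conditions that matter only when $t$ lies in a chosen interval.

### 4.1. Loads and Pressure Tests

Let $d\ge1$ and weights $\omega_1,\dots,\omega_\nu$ be given, and write $\omega(J):=\sum_{j\in J}\omega_j$. Let $\varepsilon$ and $\delta$ be reciprocals of positive integers. We set

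$$\sigma:=\frac{\varepsilon}{10\nu},\quad\gamma:=\sigma^2,\quad\eta:=\frac{\delta\gamma}{16},\quad\theta:=\frac{\eta}{4d^2},\quad a:=\frac{\theta\gamma^2}{8},\quad K:=\frac2{\gamma^2}.\tag{7}$$

Then $4aK=\theta$, $\eta\le1/1600$ and $ad\le\theta d=\eta/(4d)$. Let $t\sim\mathcal N(0,\sigma^2)$.

**Lemma 7.** *In polynomial time one can compute closed, possibly empty intervals $I_1,\dots,I_\nu\subseteq[-1,1]$ with endpoints in $\gamma\mathbb Z$ such that $|\mathbb P(t\in I_j)-\omega_j|\le3\sigma$ for all $j$, and $t''-t'\ge\gamma$ whenever $t'\in I_i$, $t''\in I_j$ and $i<j$.*

*Proof.* We have $\mathbb P(|t|>1)\le\sigma^2$, and an interval of length $\gamma$ has probability at most $\sigma/2$. On the grid $\gamma\mathbb Z\cap[-1,1]$, compute an approximation $\Psi\ge0$ of the distribution function of $t$ with error at most $\sigma/4$ and $\Psi(1)=1$.

For $j=0,\dots,\nu$ let $z_j$ be the smallest grid point with $\Psi(z_j)\ge\omega_1+\dots+\omega_j$. Then $\mathbb P(t\le z_j)$ differs from this sum by at most $\sigma$. Take $I_j:=[z_{j-1}+\gamma,z_j]$. $\square$

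*Loads.* We describe a network by giving each flux edge a *loss* $a_e(1+\theta_et)^2$ with $a_e>0$ and $\theta_e=\pm\theta$. For compressor edges we put $\theta_e:=0$. Starting at the leaves, define

$$Q_e:=2+3\sum_{e'}Q_{e'},\qquad\bar b_{h(e)}(t):=Q_e(1+\theta_et)-\sum_{e'}Q_{e'}(1+\theta_{e'}t),$$

where $e'$ runs over the edges leaving $h(e)$. Set $\phi_e:=a_e/Q_e^2$ on the flux edges. The loads $\bar b(t)$ produce the flows $Q_e(1+\theta_et)$ and thus the given losses. For $|t|\le1$ they satisfy $\bar b_{h(e)}(t)\ge\frac12Q_e-\frac32\sum Q_{e'}=1$.

The actual load vector is

$$b:=\bar b(t)+\sigma_0\zeta,\qquad\sigma_0:=\frac{\varepsilon\Delta}{10n},\qquad\Delta:=\frac{a\theta\eta}{20},\tag{8}$$

where $\zeta$ is standard Gaussian in $\mathbb R^n$ and independent of $t$. It is Gaussian with positive definite covariance. The load at $h(e)$ has mean at least $\frac23Q_e$ and standard deviation at most $\frac43\theta\sigma Q_e+\sigma_0$, which is less than $\varepsilon$ times the mean.

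We call an outcome $(t,\zeta)$ *regular* if $|t|\le1$ and $\sigma_0\|\zeta\|_1\le\Delta$. Regular outcomes have $b\ge0$. By Markov's inequality, the condition on $\zeta$ fails with probability at most $\varepsilon/10$.

*Double pipes.* Let $F(t)=F_0+F_1t+F_2t^2$ with $|F_1|<2F_2/\theta$. The equations $a_++a_-=F_2/\theta^2$ and $2\theta(a_+-a_-)=F_1$ have a positive solution. Two flux edges in series with the losses $a_\pm(1\pm\theta t)^2$ then have the total loss

$$F(t)-F_*,\qquad F_*:=F_0-F_2/\theta^2.$$

We call them the *double pipe for $F$*.

Our networks consist of a reference part, a core and tests. Unless stated otherwise, the bounds at a node are $[1/2,5]$.

*Reference part.* There are two variants, $\chi=0$ and $\chi=1$. In both we put $P(t):=2+\chi\theta^2t^2$.

- For $\chi=0$ the reference node $v^*$ is the root, and both its bounds equal $2$. We put $s:=0$.
- For $\chi=1$ a double pipe with $a_\pm=1/2$, and so with total loss $1+\theta^2t^2$, leads from the root to $v^*$. We write $\pi_{v^*}=1+2a\theta s$. The bounds at $v^*$ will require either $s=0$ or $|s|\le1$.

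Given $u$ and $s$, let $\pi$ be the solution of (1) for the loads $b$, and $\bar\pi$ the solution for the loads $\bar b(t)$. Then $\bar\pi_0=P(t)+2a\theta s$.

*Core.* The core is a tree starting at the root. It consists of compressor edges and of flux edges with $a_e=a$, with at most $d$ flux edges on each path.

*Tests.* A test belongs to a core node $o$ and a *target* $T(t)=\tau t+\tau_0$ with $|\tau|\le d$ and $|\tau_0|\le1$. Its *signal* is

$$y:=\frac{\bar\pi_o-2P(t)}{4a\theta}-T(t).\tag{9}$$

For a quadratic polynomial $Y$, attach to $o$ the double pipe for $F:=2P+4a\theta(T+Y)$. At its end node, $\bar\pi$ equals

$$F_*+4a\theta\,(y-Y(t)).\tag{10}$$

Put $C_j:=I_j\cap\eta\gamma\mathbb Z$. We use three kinds of tests.

- An *upper $j$-test* has one double pipe for each $c\in C_j$, with $Y=2\eta+K(t-c)^2$. The upper bound at its end is $F_*$.
- A *lower $j$-test* (only for $\chi=1$) has one double pipe for each $c\in C_j$, with $Y=-2\eta-K(t-c)^2$. The lower bound at its end is $F_*$.
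- A *global test* (only for $\chi=0$) has a single double pipe, with $Y=-3\eta+\theta d\,t^2$. The lower bound at its end is $F_*$.

These double pipes exist. For the first two kinds, $F_2\in\{\theta^2,3\theta^2\}$ and $|F_1|\le4a\theta d+2\theta^2<2\theta$. For the third, $F_2=4a\theta^2d$ and $|F_1|\le4a\theta d$. In all cases $a_++a_-\le3$, and $F_*$ is within $0.01$ of $1$, $3$ or $4$.

**Lemma 8.** *Fix a control $u$, an admissible $s$ and a regular outcome with $t\in I_j$.*

*(a) If $\pi$ satisfies all bounds, then $y\le4\eta$ for all upper $j$-tests, and $y\ge-4\eta$ for all lower $j$-tests and all global tests.*

*(b) Suppose that $w_v\ge0.45$ for all nodes and $|y|\le2$ for all tests. Suppose also that $y\le\eta$ for all upper $j$-tests, and $y\ge-\eta$ for all lower $j$-tests and all global tests. Then $\pi$ satisfies all bounds.*

*Proof.* The noise in (8) changes each flow by at most $\Delta$. Since $Q_e\ge2$, it changes the loss of $e$ by at most $a_e(3Q_e\Delta+\Delta^2)/Q_e^2\le2a_e\Delta$. The coefficients $a_e$ sum to at most $1$ on the reference part, $ad$ on a path in the core, and $3$ on a double pipe of a test. As $w\le1$, Lemma 3 gives

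$$w_v|\pi_v-\bar\pi_v|\le10\Delta\quad\text{for all }v.$$

It also gives $w_v\bar\pi_v\in[1.99,2.01]$ at the core nodes.

In case (a), the core nodes thus have $w_v\pi_v\ge1$ and $\pi_v\le5$, so $w_v\ge1/5$. Every other node shares its value of $w$ with a core node. In both cases we obtain

$$|\pi_v-\bar\pi_v|\le50\Delta\le4a\theta\eta\quad\text{for all }v.\tag{11}$$

(a) By (10) and (11), the upper bounds $F_*$ imply $y\le Y(t)+\eta$, and the lower bounds $F_*$ imply $y\ge Y(t)-\eta$. This settles the global tests. For the $j$-tests choose $c\in C_j$ with $|t-c|\le\eta\gamma$. Then $K(t-c)^2\le2\eta^2\le\eta$, and the claim follows.

(b) By (10) and (11), an upper bound $F_*$ holds if $y\le Y(t)-\eta$, and a lower bound $F_*$ holds if $y\ge Y(t)+\eta$. For the $j$-tests and the global tests this follows from the assumptions and $\theta d\le\eta$. For an $i$-test with $i\ne j$ it follows from $K(t-c)^2\ge K\gamma^2=2\ge|y|$.

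It remains to check the bounds $1/2$ and $5$. The values of $\bar\pi$ lie in $[1.99,4.5]$ on the core. They lie in $[0.98,4.02]$ at $v^*$ and, by (10), at the ends of the tests. The value at the middle node of a double pipe lies between the values at its ends. With (11) the claim follows. $\square$

Given $u$, we call $j$ *safe* if $b\in M(u)$ for all regular outcomes with $t\in I_j$. We say that $j$ *survives* if $b\in M(u)$ for at least one such outcome. Since $3\nu\sigma+\varepsilon/10<\varepsilon/2$, Lemma 7 gives

$$\omega(\{j:j\text{ is safe}\})-\frac\varepsilon2\;\le\;1-R(u)\;\le\;\omega(\{j:j\text{ survives}\})+\frac\varepsilon2.\tag{12}$$

### 4.2. Anchored Networks

We now build a binary tree of compressors that has to give up one of $2^d$ given intervals, and is free to choose which one.

**Theorem 9.** *Let $d\ge1$, let $1/\varepsilon\in\mathbb N$, and let $H$ be a weighted hypergraph with at least one hyperedge, all of size at least two.*

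*(a) If all hyperedges have size at most $2^d$, there is an anchored instance of depth $d$ with*

$$|1-R^*-\mathrm{IS}(H)|\le\varepsilon.$$

*(b) If all hyperedges have size at most $2^{d-1}$, there is such an instance anchored at the root.*

*In both cases the instance can be computed in time polynomial in the size of $H$, $2^d$ and $1/\varepsilon$.*

*Proof.* In case (a) we take $\chi=1$ and set both bounds at $v^*$ to $1$. In case (b) we take $\chi=0$, and we first replace $H$ by $2/\varepsilon$ disjoint copies with weights scaled by $\varepsilon/2$. This keeps $\mathrm{IS}(H)$ and makes every weight at most $\varepsilon/2$.

In both cases $s=0$. Number the vertices $1,\dots,\nu$ and set

$$\delta:=\frac1{4d\,2^d},\qquad\bar w_i:=1-\frac i{2d}\quad(i=0,\dots,d).$$

*Step 1: the network.* Each hyperedge gets its own branch of the core. The branch begins with a compressor edge at the root. The head of each compressor of level $i<d$ has two outgoing flux edges, with the losses $a(1-\ell_i\theta t)^2$ for $\ell_i=\pm1$. Each of them is followed by a compressor of level $i+1$.

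We call the heads of the compressors of level $d$ *outlets*. They are indexed by $\ell\in\{\pm1\}^{d-1}$. All tests at the outlet $\ell$ have the target $\tau t$ with

$$\tau:=\delta+\sum_{i<d}\ell_i\bar w_i.$$

In case (a) we label each outlet with two vertices $j^-<j^+$ of the hyperedge, and attach an upper $j^-$-test and a lower $j^+$-test. In case (b) we label it with one vertex $j^-$ of the hyperedge, and attach an upper $j^-$-test and a global test. We choose the labels so that every vertex of the hyperedge occurs at least once.

The reciprocals of $\delta,\sigma,\gamma,\eta,\theta,a$ are polynomially bounded, and so is $n$. The tree has height at most $2d+1$, so $Q_e\le2n\,3^{2d+1}$. This proves the claim on the running time.

*Step 2: the signal.* Fix a control and an outlet $\ell$. Let $w_1,\dots,w_d$ be the values of $w$ behind the compressors on its path. The value $w_i$ depends on $\ell$ only through $\ell_1,\dots,\ell_{i-1}$. Put

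$$\lambda:=\frac1{2w_d},\qquad A:=\sum_{i<d}w_i,\qquad S:=\sum_{i<d}\ell_iw_i.$$

By Lemma 3 we have $\bar\pi=2\lambda W(t)$ at the outlet, where

$$W(t):=P(t)-a\sum_{i<d}w_i(1-\ell_i\theta t)^2\in[P(t)-2ad,\;P(t)]\qquad(|t|\le1).\tag{13}$$

Expanding (9) gives

$$y(t)=\frac{\lambda W(t)-P(t)}{2a\theta}-\tau t=y_0+(\lambda S-\tau)t+\frac{\theta\,(\chi(\lambda-1)-\lambda aA)}{2a}\,t^2,$$

with $y_0:=(2(\lambda-1)-\lambda aA)/(2a\theta)$. Since $|S|\le A\le d-1$, it follows for $|t|\le1$ that

$$|\lambda-1|\le2ad\quad\Longrightarrow\quad|y(t)-y_0-(S-\tau)t|\le2ad^2+2\theta d\le\eta.\tag{14}$$

*Step 3: an independent set gives a control.* Let $J$ be independent. For each hyperedge choose one of its vertices $j\notin J$, and an outlet $\ell^*$ of its branch that has the label $j$. On the path to $\ell^*$ set

$$w_i:=\bar w_i-\ell_i^*\,\delta\,2^{i-1}\qquad(i<d).$$

All other compressors of level $i<d$ in this branch get the value $\bar w_i$.

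If $\ell\ne\ell^*$ first differs from $\ell^*$ at position $i$, then

$$S-\tau=-\delta(2^{i-1}-1)+\delta2^{i-1}-\delta=0.$$

At $\ell^*$ we have $S-\tau=-\delta2^{d-1}=-1/(8d)$.

The compressors of level $d$ are used to adjust $y_0$. We take $y_0=0$ at all $\ell\neq\ell^*$. At $\ell^*$ we take $y_0=1$ if $j=j^-$, and $y_0=-1$ if $j=j^+$. This means

$$\lambda=\frac{2+2a\theta y_0}{2-aA},$$

so $|\lambda-1|\le ad$ and $|w_d-\frac12|\le ad$. Every $w_i$ is within $1/(16d)$ of $\bar w_i$. Hence $w$ decreases along each path and defines a control $u\ge1$, and $w\ge0.45$ everywhere.

By (14) we have $|y|\le\eta$ at all outlets other than $\ell^*$. At $\ell^*$ we have $y\in[0,2]$ if $j=j^-$, and $y\in[-2,0]$ if $j=j^+$. So the one-sided conditions of Lemma 8(b) can fail only for a test that belongs to a vertex outside $J$. All elements of $J$ are therefore safe, and (12) gives $1-R^*\ge\mathrm{IS}(H)-\varepsilon/2$.

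*Step 4: a control gives an independent set.* Fix any $u\ge1$. Let $J$ be the set of surviving vertices. In case (b), remove its largest element, if there is one. Suppose that $J$ contains a hyperedge.

In the branch of this hyperedge, choose $\ell_1,\dots,\ell_{d-1}$ one after the other such that $\ell_i(w_i-\bar w_i)\le0$. This is possible because $w_i$ is fixed by the earlier signs. The resulting outlet has

$$S-\tau\le-\delta.\tag{15}$$

We apply Lemma 8(a) to its label $j^-$ and to a second surviving vertex. In case (a) this is $j^+$, and in case (b) it is the removed vertex. Either one is larger than $j^-$. We obtain $t_1,t_2\in[-1,1]$ with

$$t_2-t_1\ge\gamma,\qquad y(t_1)\le4\eta,\qquad y(t_2)\ge-4\eta.$$

Since $2\theta(d+4\eta)\le d$, this implies $\lambda W(t_1)\le P(t_1)+ad$ and $\lambda W(t_2)\ge P(t_2)-ad$. With (13) and $P\ge2$ we get

$$1-\frac{ad}2\le\lambda\le1+\frac{3ad}{2-2ad}\le1+2ad.$$

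Thus (14) applies. Together with (15) it yields

$$-8\eta\le y(t_2)-y(t_1)\le-\delta\gamma+2\eta=-14\eta,$$

a contradiction. So $J$ is independent. The removed vertex has weight at most $\varepsilon/2$, and (12) gives $1-R(u)\le\mathrm{IS}(H)+\varepsilon$. $\square$

### 4.3. Networks without a Prescribed Pressure

If the reference pressure may vary, it couples all branches of the tree. The path property is then lost, and compressors in parallel are enough for a construction.

**Theorem 10.** *Let $1/\varepsilon\in\mathbb N$ and weighted equations $x_{k_j}-x_{l_j}=c_j$ with $c_j\in\mathbb Z$, $j=1,\dots,\nu$, be given. There is an instance of depth $1$ with $\pi_v^{\min}<\pi_v^{\max}$ at all nodes and*

$$|1-R^*-\mathrm{OPT}|\le\varepsilon.$$

*It can be computed in time polynomial in the size of the system, $\max_j|c_j|$ and $1/\varepsilon$.*

*Proof.* Let $B:=1+\sum_j|c_j|$. There is an optimal integer vector $x$ with all $|x_k|\le B$, because each connected component of the satisfied equations can be shifted so that one of its variables vanishes.

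We take $d=1$, $\chi=1$, $\delta:=1/(4B)$ and the bounds $1\pm2a\theta$ at $v^*$, so that $s$ ranges over $[-1,1]$. The core has one compressor edge from the root to a node $o_k$ for each variable $x_k$. For equation $j$ we attach an upper and a lower $j$-test with the constant target $\delta c_j$ at $o_{k_j}$. We do the same with the target $0$ at $o_{l_j}$. The size bound follows as in Theorem 9.

Write the controls as $u_k=2(1+a\theta\xi_k)$. Then $\bar\pi_{o_k}=u_k(P(t)+2a\theta s)$, and a test at $o_k$ with target $\tau_0$ has the signal

$$y=s+\xi_k(1+E)-\tau_0,\qquad E:=\tfrac12\theta^2t^2+a\theta s,\qquad|E|\le\eta/2.\tag{16}$$

First let $\xi_k:=\delta x_k$ for the optimal vector $x$. If $x$ satisfies equation $j$ and $t\in I_j$, choose $s=-\xi_{l_j}$. By (16), all $j$-tests have $|y|\le\eta$ and all other tests have $|y|\le2$. Moreover $w\ge0.45$. So $j$ is safe by Lemma 8(b), and (12) gives $1-R^*\ge\mathrm{OPT}-\varepsilon/2$.

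Now let $u$ be arbitrary and let $j$ survive. Lemma 8(a) gives $|y|\le4\eta$ for the $j$-tests at both nodes, with the same $s$ and $t$. By (16) we get $|\xi_{k_j}|,|\xi_{l_j}|\le2$, and then

$$|\xi_{k_j}-\xi_{l_j}-\delta c_j|\le10\eta\le\delta\gamma.$$

Let $X$ be uniform on $[0,1)$ and put $x_k':=\lfloor\xi_k/\delta+X\rfloor$. This vector satisfies each surviving equation with probability at least $1-\gamma$. The surviving equations therefore have weight at most $\mathrm{OPT}+\gamma$, and (12) gives $1-R(u)\le\mathrm{OPT}+\varepsilon$. $\square$

## 5. Lower Bounds and Examples

We now combine the constructions with Theorem 2.

**Theorem 11.** *Fix the depth $d$, a rational $\rho>0$ and a sufficiently small $\varepsilon>0$.*

*(a) Let $d\ge2$ and $\rho\le2^{-d}$. For anchored instances it is NP-hard to distinguish*

$$R^*\le\rho+\varepsilon\qquad\text{from}\qquad R^*\ge2^d\rho-\varepsilon.$$

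*Under the UGC this also holds for $d=1$.*

*(b) Let $d\ge3$ and $\rho\le2^{1-d}$. For instances anchored at the root it is NP-hard to distinguish $R^*\le\rho+\varepsilon$ from $R^*\ge2^{d-1}\rho-\varepsilon$. Under the UGC this also holds for $d=2$.*

*(c) Let $d=1$ and assume the UGC. For instances without a prescribed pressure it is NP-hard to distinguish $R^*\le\varepsilon$ from $R^*\ge1-\varepsilon$.*

*All three statements hold for instances with positive definite covariance, with all bounds on $\pi$ in $[1/2,5]$, and with the standard deviation of each load at most $\varepsilon$ times its mean.*

So for anchored networks of depth $d\ge2$, the guarantee $\min\{1,2^dR^*\}$ from Theorem 6 is sharp at every fixed risk level in $(0,2^{-d}]$. Using [10] in place of [7] gives the factors $2^d-1$ and $2^{d-1}-1$ in the unconditional parts of (a) and (b).

*Proof.* Choose $\varepsilon'\le\varepsilon/2$ with $1/\varepsilon'\in\mathbb N$. Let $k=2^d$ in (a) and $k=2^{d-1}$ in (b), and take a hypergraph from Theorem 2(a) with accuracy $\varepsilon'$.

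Multiply its weights by $k\rho$ and add an isolated vertex of weight $1-k\rho$. This multiplies $1-\mathrm{IS}(H)$ by $k\rho$. The new value is at most $\rho+\varepsilon'$ in one case and at least $k\rho-\varepsilon'$ in the other. Theorem 9 with accuracy $\varepsilon'$ gives (a) and (b).

Part (c) follows from Theorems 2(b) and 10. The additional properties were established in Section 4.1. $\square$

**Corollary 12.**

*(a) Let $d\ge2$ and $1\le c<2^d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\varepsilon>0$ such that no randomized polynomial-time algorithm achieves $R(\hat u)\le cR^*+\varepsilon$ with probability at least $2/3$ on all anchored instances of depth $d$. The same holds for instances anchored at the root if $d\ge3$ and $c<2^{d-1}$.*

*(b) For every fixed $\alpha\in(0,1)$ it is NP-hard to decide whether (2) has a feasible point, even for anchored instances of depth $2$.*

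*Proof.* (a) Take the largest admissible $\rho$ in Theorem 11, so that $c\rho<1$. In one case the algorithm would return a control with risk at most $c(\rho+\varepsilon)+\varepsilon$. In the other case every control has risk at least $1-\varepsilon$. For small $\varepsilon$ these values differ by a constant. Estimating $R(\hat u)$ from samples, as in the proof of Theorem 6, would distinguish the cases.

(b) Choose a rational $\rho\le1/4$ with $\rho<1-\alpha<4\rho$, and apply Theorem 11(a) with $d=2$ and small $\varepsilon$. $\square$

For constant loads, the conditions of [1, Lemma 8] can be replaced by the exact linear criterion (4)–(5). By Corollary 12(b), there is no exact polynomial-time criterion for Gaussian loads unless $\mathrm P=\mathrm{NP}$.

**Example 1.** Take $d=2$ and the single hyperedge $\{1,2,3,4\}$ with equal weights. Give the outlet $\ell=+1$ the labels $1,2$ and the outlet $\ell=-1$ the labels $3,4$. The network has three compressors, and $\bar w_1=3/4$.

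By Step 4 in the proof of Theorem 9, the vertices $1$ and $2$ can both survive only if the first compressor has $u<4/3$. The vertices $3$ and $4$ can both survive only if it has $u>4/3$. By Step 3, any three of the four can be made safe. Hence $|R^*-1/4|\le\varepsilon$.

**Example 2.** Suppose that an anchored network has a control that is feasible with probability $0.99$. If at most six compressors are in series, Algorithm 5 finds, with high probability, a control that is feasible with probability at least $0.35$.

For seven compressors in series we have $2^{-7}<0.01$. By Theorem 11(a), it is then NP-hard to tell such a network from one in which no control is feasible with probability $0.01$.

## 6. Conclusion

In the model of [1], a feasible control for constant loads is found by linear programming, and the risk of a given control is easy to estimate. Choosing a control of small risk is harder. For anchored trees with $d\ge2$ compressors in series, the best factor attainable in randomized polynomial time, up to an arbitrarily small additive error, is exactly $2^d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The loads in the hard instances depend essentially on one scalar, so the difficulty does not come from high-dimensional integration.

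For networks anchored at the root, our bounds $2^{d-1}$ and $2^d$ differ by a factor of two. The reason is that the lower $j$-tests need an influx pressure that is strictly convex in $t$. We do not know the exact factor in this case.

The lower bounds are worst-case results. They use strongly correlated loads, many side branches, and pressure margins that shrink polynomially with the size of the network. We leave open whether independent loads or a fixed tolerance in the pressure bounds allow a better factor.
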